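# Inertial viscosity explicit methods for an infinite family of accretive operators, with sharp bounds on the inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add an inertial step $w_n=x_n+\theta_n(x_n-x_{n-1})$ to Sow's generalized viscosity explicit method for common zeros of countably many accretive operators, without assuming that the inertial term is small. The space is uniformly convex and has a weakly continuous duality map or a uniformly Gâteaux differentiable norm. Under the usual control conditions, the method converges strongly for arbitrary $\theta_n\in[0,\theta]$ if the total weight of the resolvents and the contraction is at most $\big(\frac{1-\theta}{1+\theta}\big)^2$. The case $\theta=0$ contains Sow's theorem, and the constant is best possible for this class of spaces. For $m$-accretive operators on an infinite-dimensional $L^p$ space, $1<p<\infty$, and constant inertia, we characterize the critical weight by a scalar inequality. Below it the method converges strongly, and above it the method can cycle.

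## Introduction

Let $E$ be a real Banach space and let $B_1,B_2,\dots$ be accretive operators in $E$. We consider the problem of finding a point of
$$F:=\bigcap_{i\ge1}B_i^{-1}(0).$$
Such a point is a common rest point of the evolution equations $u'+B_iu\ni0$. In Hilbert spaces, systems of equilibrium problems and of convex minimization problems take this form.

The proximal point algorithm [12] iterates the resolvent $J_r^B=(I+rB)^{-1}$ and need not converge in norm. Moudafi's viscosity method [9] obtains norm convergence by giving a vanishing weight to a contraction. Building on the explicit midpoint scheme of Marino, Scardamaglia and Zaccone [7], Sow proved the following result.

**Theorem 1 ([14]).** *Let $E$ be uniformly convex with a weakly continuous duality map, let $K\subset E$ be closed and convex, and let $f:K\to K$ be a contraction. Suppose that $F\ne\emptyset$ and $D(B_i)\subset K\subset R(I+rB_i)$ for all $i$ and all $r>0$. Let $\alpha_n,s_n,\beta_{n,i}\in(0,1)$ and $r_n>0$ satisfy*

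*(i) $\alpha_n\to0$;*

*(ii) $\sum_n\alpha_n=\infty$ and $\sum_{i\ge0}\beta_{n,i}=1$;*

*(iii) $\liminf_n r_n>0$ and $\liminf_n(1-s_n)\beta_{n,0}\beta_{n,i}>0$ for every $i$.*

*Then the sequence defined by (2) below, with $x_0\in K$ and $\theta_n=0$, converges strongly to the unique $x^*\in F$ such that*
$$\langle x^*-f(x^*),J(x^*-z)\rangle\le0\qquad(z\in F).\tag{1}$$

In [14] the domain condition is written for the intersection of the domains. We impose it on each domain, so that the iterates stay in $K$. For uniformly convex spaces with a uniformly Gâteaux differentiable norm, Aoyama and Toyoda [2] proved a corresponding theorem for general strongly nonexpansive sequences.

We study the two-step scheme
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\[2pt] \bar x_{n+1}=\beta_{n,0}w_n+\sum_{i\ge1}\beta_{n,i}J^{B_i}_{r_n}w_n,\\[2pt] x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)\big(s_nw_n+(1-s_n)\bar x_{n+1}\big).\end{cases}\tag{2}$$
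We call $\lambda_n:=(1-s_n)(1-\beta_{n,0})$ its *relaxation*.

Inertia that does not vanish has been studied extensively in Hilbert spaces. Alvarez and Attouch [1] proved weak convergence of the inertial proximal algorithm for constant $\theta<1/3$. Attouch and Cabot [3] did so for relaxations below $2(1-\theta)^2/(1-\theta+2\theta^2)$. A strongly convergent Halpern-type scheme appears in [13].

These arguments use the inner product. In Banach spaces, the inertial results for accretive operators that we know of, such as [6], require $\theta_n\|x_n-x_{n-1}\|$ to be summable or $o(\alpha_n)$. The inertial term can then be treated as an error in the one-step method.

In the present paper we remove this requirement and determine how much inertia Theorem 1 can bear. Put
$$\lambda_*(\theta):=\Big(\frac{1-\theta}{1+\theta}\Big)^2 .$$

- Theorem 2 covers the spaces of Theorem 1 and the uniformly convex spaces of [2]. Under the usual control conditions, it gives strong convergence for arbitrary $\theta_n\in[0,\theta]$ when $\alpha_n+(1-\alpha_n)\lambda_n\le\lambda_*(\theta)$. This restriction is void for $\theta=0$. For $\theta>0$ the constant cannot be increased (Corollary 1).
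- Theorem 3 treats $m$-accretive operators on $L^p$ with constant $\theta$. It identifies the critical relaxation $\Lambda_p(\theta)$ in infinite dimensions, leaving only the critical value itself undecided.
- Proposition 1 shows that $\Lambda_2$ is the Attouch–Cabot bound and that $\Lambda_p\to\lambda_*$ as $p\to\infty$. It also shows that in each $L^p$ a small fixed inertia needs no condition beyond (i)–(iii).

Three ideas are borrowed. The auxiliary sequence in the proof of Theorem 2 comes from Nesterov's accelerated method [10]. The function $V$ in the proof of Theorem 3 is a "required supply" in the sense of Willems [16]. The use of time shifts in the counterexample is modelled on the lossless S-procedure [8].

## 1 Preliminaries

We write $J$ for the normalized duality map, and $J_\varphi$ for the duality map with gauge $\varphi$. The space $E$ has a *weakly continuous duality map* if some $J_\varphi$ is single-valued and weak-to-weak\* sequentially continuous. In a smooth space,
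$$\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle .\tag{3}$$
The modulus of convexity is
$$\delta_E(t)=\inf\{1-\|a+b\|/2:\ \|a\|,\|b\|\le1,\ \|a-b\|\ge t\}.$$
An operator $B$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *$m$-accretive* if in addition $R(I+rB)=E$ for all $r>0$. Resolvents of accretive operators are nonexpansive, and their fixed points are the zeros of the operator.

We use the following assumptions.

**(H1)** $E$ is uniformly convex, and has a weakly continuous duality map or a uniformly Gâteaux differentiable norm.

**(H2)** $K\subset E$ is closed and convex, and $f:K\to K$ is a contraction with constant $b\in[0,1)$. The $B_i$ are accretive, $D(B_i)\subset K\subset R(I+rB_i)$ for all $r>0$, and $F\neq\emptyset$.

**(H3)** $\alpha_n\in(0,1)$, $s_n,\beta_{n,0}\in[0,1)$, $\beta_{n,i}\ge0$ and $r_n>0$. Conditions (i) and (ii) hold, $\liminf_n r_n>0$, and $\liminf_n(1-s_n)\beta_{n,i}>0$ for every $i\ge1$.

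The parameters of Theorem 1 satisfy (H3). Write
$$\mu_{n,i}=(1-s_n)\beta_{n,i},\qquad R_{n,i}=J^{B_i}_{r_n},\qquad T_n=(1-\lambda_n)I+\sum_{i\ge1}\mu_{n,i}R_{n,i}.$$
Then $\sum_{i\ge1}\mu_{n,i}=\lambda_n$, $\liminf_n\lambda_n>0$, and (2) reads $x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)T_nw_n$.

**Lemma 1.** *Assume (H1) and (H2). Let $z\in F$, $w\in K\setminus\{z\}$ and $y=J_r^{B_i}w$. Then $\langle w-y,J(y-z)\rangle\ge0$, and*
$$\|y-z\|\le\Big(1-\delta_E\Big(\frac{\|w-y\|}{\|w-z\|}\Big)\Big)\|w-z\|,\qquad \|w-J_1^{B_i}w\|\le\Big(2+\frac1r\Big)\|w-y\|.$$

**Proof.** The first inequality holds because $(w-y)/r\in B_iy$. It implies $\|y-z\|\le\|(w+y)/2-z\|$, which gives the second. Since $y=J_1^{B_i}(y+(w-y)/r)$, we have $\|y-J_1^{B_i}y\|\le\|w-y\|/r$, and the third follows. ∎

**Lemma 2.** *Assume (H1)–(H3). Then (1) has a unique solution $x^*\in F$. Let $n_k\to\infty$, and let $\{u_k\},\{u_k'\}\subset K$ be bounded sequences with*
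$$\|u_k-u_k'\|\to0,\qquad \sum_i\mu_{n_k,i}\|u_k-R_{n_k,i}u_k\|\to0 .$$
*Then $\limsup_k\langle f(x^*)-x^*,J(u_k'-x^*)\rangle\le0$.*

**Proof.** The map $T=\sum_i2^{-i}J_1^{B_i}$ is nonexpansive on $K$, and its fixed point set is $F$ by [5, Lemma 3]. By (H3), Lemma 1 and dominated convergence, $u_k-Tu_k\to0$. Hence $u_k'-Tu_k'\to0$.

For $u\in K$ and $t\in(0,1)$, let $z_t=tu+(1-t)Tz_t$. Accretivity of $I-T$ gives $\langle z_t-u,J(z_t-z)\rangle\le0$ for $z\in F$. We claim that there is a point $Qu\in F$ such that
$$\langle u-Qu,J(z-Qu)\rangle\le0\quad(z\in F),\qquad \limsup_k\langle u-Qu,J(u_k'-Qu)\rangle\le0.\tag{4}$$

If the norm is uniformly Gâteaux differentiable, then $z_t$ converges strongly as $t\to0$, and its limit satisfies (4). This is Reich's theorem [11] and its standard consequence, as stated in [2, Lemmas 2.2 and 2.3].

If $J_\varphi$ is weakly continuous, we argue as in [18]. Let $q$ be a weak cluster point of $z_t$ as $t\to0$. Since $I-T$ is demiclosed [4], $q\in F$. The inequality
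$$\|z_t-q\|\,\varphi(\|z_t-q\|)\le\langle u-q,J_\varphi(z_t-q)\rangle$$
shows that $q$ is a strong cluster point. So $Qu:=q$ satisfies the first part of (4). The second part follows, because the weak cluster points of $\{u_k'\}$ lie in $F$ and $J(x)=\|x\|J_\varphi(x)/\varphi(\|x\|)$ for $x\ne0$.

The first part of (4) determines $Qu$ and makes $Q$ nonexpansive. The solutions of (1) are therefore the fixed points of the contraction $Q\circ f$. Now take $u=f(x^*)$ in (4). ∎

For $1<p<\infty$ put $j(t)=|t|^{p-1}\operatorname{sign}t$. On $L^p$, the duality map with gauge $t^{p-1}$ is $J_pu=j\circ u$. The next facts are classical; see, for example, [17].

**Lemma 3.** *The space $L^p$ satisfies (H1), and $J_p$ is uniformly continuous on bounded sets. With $m=\max\{2,p\}$, there is $c>0$ such that*
$$\langle u-v,J_pu-J_pv\rangle\ge cR^{p-m}\|u-v\|^m\qquad(\|u\|,\|v\|\le R).$$

For real $w,d$ let $g(w,d)=d\,j(w+d)$, and let $G(w,\cdot)$ be the greatest convex minorant of $g(w,\cdot)$. Then
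$$j(w)d\le G(w,d)\le g(w,d).$$
In particular $G(w,0)=0$ and $|G(w,d)|\le C(|w|^p+|d|^p)$. The function $G$ is Borel, because $G(0,d)=|d|^p$ and $G(w,d)=|w|^pG(1,d/w)$ for $w\neq0$.

**Definition 1.** Fix $p\in(1,\infty)$ and $\theta\in(0,1)$. For $\lambda>0$ and a finitely supported real sequence $(\xi_n)_{n\in\mathbb Z}$, put
$$\eta_n=\xi_n+\theta(\xi_n-\xi_{n-1}),\qquad \delta_n=(\xi_{n+1}-\eta_n)/\lambda .$$
We call $\lambda$ *admissible* if $\sum_nG(\eta_n,\delta_n)\ge0$ for every such sequence. The supremum of the admissible numbers is denoted by $\Lambda_p(\theta)$, with $\sup\emptyset=0$.

By convexity, $\lambda G(w,d/\lambda)$ is nonincreasing in $\lambda$. Hence every $\lambda\in(0,\Lambda_p(\theta))$ is admissible.

## 2 Main results

**Theorem 2.** *Assume (H1)–(H3). Let $\theta\in[0,1)$, and suppose that for all $n$*
$$0\le\theta_n\le\theta,\qquad \alpha_n+(1-\alpha_n)\lambda_n\le\Big(\frac{1-\theta}{1+\theta}\Big)^2.\tag{5}$$
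*If $x_{-1}=x_0\in K$, then all the points $w_n$ and $x_n$ in (2) lie in $K$, and $\{x_n\}$ converges strongly to the solution $x^*$ of (1). If $K=E$, then $x_{-1}$ and $x_0$ may be arbitrary, and (5) is needed only for large $n$.*

**Proof.** Put
$$\ell_n=\alpha_n+(1-\alpha_n)\lambda_n,\qquad a_n=\alpha_n/\ell_n,\qquad \pi_{n,i}=\mu_{n,i}/\lambda_n,$$
$$S_n=\sum_i\pi_{n,i}R_{n,i},\qquad N_n=a_nf+(1-a_n)S_n .$$
Then $a_n\to0$, $N_n$ maps $K$ into $K$, and
$$x_{n+1}=(1-\ell_n)w_n+\ell_nN_nw_n.\tag{6}$$

*Step 1: a change of variables.* Let $\kappa=2\theta/(1-\theta)$ and $v_n=x_n+\kappa(x_n-x_{n-1})$. Put $\tau_n=\theta_n/\kappa$, or $\tau_n=0$ if $\theta=0$. Then $0\le\tau_n\le(1-\theta)/2$ and $w_n=(1-\tau_n)x_n+\tau_nv_n$. By (6),
$$v_{n+1}=(1+\kappa)\ell_nN_nw_n+(1+\kappa)(1-\ell_n)\tau_nv_n+\big[(1+\kappa)(1-\ell_n)(1-\tau_n)-\kappa\big]x_n .$$
By (5), $1-\ell_n\ge4\theta/(1+\theta)^2$. So the bracket is at least
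$$\frac{1+\theta}{1-\theta}\cdot\frac{4\theta}{(1+\theta)^2}\cdot\frac{1+\theta}{2}-\frac{2\theta}{1-\theta}=0 .$$
Thus both $x_{n+1}$ and $v_{n+1}$ are convex combinations of $x_n$, $v_n$ and $N_nw_n$, in which $N_nw_n$ has weight at least $\ell_n$. Since $v_0=x_0\in K$, induction gives $x_n,v_n,w_n\in K$. If $K=E$, we may start the argument at any index.

*Step 2: boundedness.* Let $M_n=\max\{\|x_n-x^*\|,\|v_n-x^*\|\}$ and $M=\|f(x^*)-x^*\|/(1-b)$. For $w\in K$,
$$\|N_nw-x^*\|\le(1-(1-b)a_n)\|w-x^*\|+(1-b)a_nM .$$
Step 1 now gives $M_{n+1}\le\max\{M_n,M\}$. Hence $\{w_n\}$ is bounded.

*Step 3: a one-step estimate.* Let $c=(1-b)/4$ and $\varepsilon>0$. We claim that for all large $n$,
$$\|N_nw_n-x^*\|\le(1-ca_n)\max\{\|w_n-x^*\|,\varepsilon\}.\tag{7}$$
Suppose that (7) fails along a subsequence, to which all limits in this step refer. Put $d_n=\|w_n-x^*\|$. We have $N_nw_n-S_nw_n\to0$ and $\|S_nw_n-x^*\|\le d_n$, so $\liminf d_n\ge\varepsilon$.

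Let $t_{n,i}=\|w_n-R_{n,i}w_n\|/d_n\in[0,2]$. Lemma 1 gives
$$\|S_nw_n-x^*\|\le d_n\Big(1-\sum_i\pi_{n,i}\delta_E(t_{n,i})\Big).$$
The failure of (7) therefore forces $\sum_i\pi_{n,i}\delta_E(t_{n,i})\to0$. Since $t\le\sigma+2\delta_E(t)/\delta_E(\sigma)$ for $t\in[0,2]$ and $\sigma\in(0,2]$, we obtain
$$\sum_i\pi_{n,i}\|w_n-R_{n,i}w_n\|\to0,\qquad N_nw_n-w_n\to0 .$$
By (3) and Lemma 2,
$$\begin{aligned}\|N_nw_n-x^*\|^2&\le(1-(1-b)a_n)^2d_n^2+2a_n\langle f(x^*)-x^*,J(N_nw_n-x^*)\rangle\\&\le(1-4ca_n)\max\{d_n,\varepsilon\}^2+o(a_n).\end{aligned}$$
But the left side exceeds $(1-2ca_n)\max\{d_n,\varepsilon\}^2$. Hence $2c\varepsilon^2a_n\le o(a_n)$, which is impossible.

*Step 4: conclusion.* Step 1, (7) and the identity $\ell_na_n=\alpha_n$ give
$$M_{n+1}\le(1-c\alpha_n)\max\{M_n,\varepsilon\}$$
for large $n$. Since $\sum\alpha_n=\infty$, we get $\limsup M_n\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to x^*$. ∎

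In $L^p$ we can identify the critical relaxation.

**Theorem 3.** *Let $K=E=L^p(\nu)$, where $1<p<\infty$, and let $\theta_n\equiv\theta\in(0,1)$.*

*(a) Assume (H2), (H3) and $\limsup_n\lambda_n<\Lambda_p(\theta)$. Then, for all $x_{-1},x_0\in E$, the sequence (2) converges strongly to the solution of (1).*

*(b) Let $E$ be infinite-dimensional, and let $\Lambda_p(\theta)<\lambda<1$ and $\alpha\in(0,1)$. There are $m$-accretive operators $B_i$ with $F=\{0\}$, a constant map $f$, a point $x_{-1}=x_0$, and parameters as in Theorem 1 with*
$$r_n\equiv1,\qquad\lambda_n\equiv\lambda,\qquad\sup_n\alpha_n\le\alpha,$$
*for which $\{x_n\}_{n\ge0}$ is periodic and not constant.*

**Proof of (a).** After a translation we may assume that $x^*=0$. Choose $\limsup\lambda_n<\lambda''<\lambda'<\Lambda_p(\theta)$, so that $\lambda'$ is admissible. We consider only large $n$, for which $1-\lambda_n/\lambda''$ is bounded below by a positive constant.

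For $w,d\in E$ put $\mathcal G(w,d)=\int G(w,d)\,d\nu$. This function is convex in $d$ and bounded on bounded sets, hence continuous in $d$. Moreover,
$$\mathcal G(w,d)\le\langle d,J_p(w+d)\rangle.\tag{8}$$

*Step 1: a Lyapunov function.* For a sequence $(z_n)$ in $E$, write $\hat z_n=z_n+\theta(z_n-z_{n-1})$. Call
$$\mathcal G\big(\hat z_n,(z_{n+1}-\hat z_n)/\lambda'\big)$$
the *cost* of step $n$. Integrating the inequality of Definition 1 shows that every finitely supported sequence $(z_n)_{n\in\mathbb Z}$ has nonnegative total cost.

Let $V(x,x')$ be the infimum of the total cost of the steps $n<0$, taken over finitely supported sequences $(z_n)_{n\le0}$ with $z_0=x$ and $z_{-1}=x'$. Appending one step gives
$$V(z_{n+1},z_n)\le V(z_n,z_{n-1})+\mathcal G\big(\hat z_n,(z_{n+1}-\hat z_n)/\lambda'\big)\tag{9}$$
for any three points $z_{n-1},z_n,z_{n+1}$.

Taking $z_n=0$ for $n\le-2$ bounds $V$ from above. Continuing any competitor by zeros bounds $V$ from below. Together these give $|V(x,x')|\le C(\|x\|^p+\|x'\|^p)$. We claim that in fact
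$$c(\|x\|+\|x'\|)^p\le V(x,x')\le C(\|x\|+\|x'\|)^p\tag{10}$$
for some $c>0$.

Fix $\tau\in(0,1)$ with $\gamma:=1-\lambda'\tau>0$. Define $z_{n+1}=\gamma\hat z_n$, starting from $z_0=x$ and $z_{-1}=x'$. The roots of $\zeta^2-\gamma(1+\theta)\zeta+\gamma\theta$ lie in the open unit disc, so $z_n\to0$ and $V(z_n,z_{n-1})\to0$. By (8), step $n$ costs at most $-\tau(1-\tau)^{p-1}\|\hat z_n\|^p$. Summing (9), we find
$$V(x,x')\ge\tau(1-\tau)^{p-1}(\|\hat z_0\|^p+\|\hat z_1\|^p).$$
Since $\hat z_1=(1+\theta)\gamma\hat z_0-\theta x$ and $\hat z_0=(1+\theta)x-\theta x'$, both $x$ and $x'$ are fixed linear combinations of $\hat z_0$ and $\hat z_1$. This proves (10).

*Step 2: the cost of a step of (2).* Put
$$U_n=V(x_n,x_{n-1})^{1/p},\qquad \Delta_n=x_n-x_{n-1},\qquad e_n=f(w_n)-T_nw_n,$$
$$d_{n,i}=R_{n,i}w_n-w_n,\qquad \rho_n=\sum_i\mu_{n,i}\|d_{n,i}\| .$$
Let $t=\lambda''/\lambda'<1$ and $h_n=\alpha_n/\big(\lambda'(1-\lambda_n/\lambda'')\big)=O(\alpha_n)$. Then
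$$\frac{x_{n+1}-w_n}{\lambda'}=\sum_i\frac{\mu_{n,i}}{\lambda''}\,t\,d_{n,i}+\Big(1-\frac{\lambda_n}{\lambda''}\Big)h_ne_n ,$$
and the right side is a convex combination of the vectors $td_{n,i}$ and $h_ne_n$. By (9), convexity and (8),
$$\lambda'(U_{n+1}^p-U_n^p)\le\sum_i\mu_{n,i}\langle d_{n,i},J_p(w_n+td_{n,i})\rangle+\alpha_n\Gamma_n,$$
where $\Gamma_n=\langle e_n,J_p(w_n+h_ne_n)\rangle$.

Suppose that $U_n>0$. Accretivity gives $\langle d_{n,i},J_p(w_n+d_{n,i})\rangle\le0$. The points $w_n+d_{n,i}$ and $w_n+td_{n,i}$ have norm at most $\|w_n\|\le CU_n$. Applying Lemma 3 to them, we get
$$\langle d_{n,i},J_p(w_n+td_{n,i})\rangle\le-cU_n^{p-m}\|d_{n,i}\|^m .$$
Hölder's inequality and $\sum_i\mu_{n,i}\le1$ now yield a constant $c_1>0$ such that
$$\Big(\frac{U_{n+1}}{U_n}\Big)^p\le1-c_1\Big(\frac{\rho_n}{U_n}\Big)^m+y_n,\qquad y_n:=\frac{\alpha_n\Gamma_n}{\lambda'U_n^p}.\tag{11}$$

Also $\|\Delta_{n+1}\|\le\theta\|\Delta_n\|+\rho_n+\alpha_n\|e_n\|$. By convexity of the $m$th power,
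$$\|\Delta_{n+1}\|^m\le\theta\|\Delta_n\|^m+C_1\big(\rho_n^m+\alpha_n^m\|e_n\|^m\big).\tag{12}$$
Put $c_2=c_1/(2C_1)$ and $L_n=U_n^m+c_2\|\Delta_n\|^m$. By (10), $L_n$ is comparable to $U_n^m$.

*Step 3: decay.* We claim that for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$,
$$L_n\ge\varepsilon\quad\Longrightarrow\quad L_{n+1}\le(1-c_\varepsilon\alpha_n)L_n.\tag{13}$$
If not, there is a subsequence along which $L_n\ge\varepsilon$ and $L_{n+1}\ge(1-o(\alpha_n))L_n$. We work along this subsequence. Since $\|e_n\|\le2\|w_n\|+\|f(0)\|=O(U_n)$, we have $y_n=O(\alpha_n)$.

Raise (11) to the power $m/p\ge1$. We use $s^{m/p}\le s$ for $0\le s\le1$, and $(1+s)^{m/p}\le1+Cs$ for $0\le s\le1$. This gives
$$U_{n+1}^m\le U_n^m-c_1\rho_n^m+C|y_n|U_n^m,$$
and $C|y_n|$ may be replaced by $y_n$ when $y_n\le0$. Adding $c_2$ times (12), we obtain
$$L_{n+1}\le L_n-\tfrac{c_1}2\rho_n^m-c_2(1-\theta)\|\Delta_n\|^m+\big(C|y_n|+O(\alpha_n^m)\big)U_n^m,\tag{14}$$
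with the same replacement allowed. It follows that $\rho_n/U_n\to0$ and $\|\Delta_n\|/U_n\to0$. In particular $\|w_n\|$ is comparable to $U_n$, and so is bounded away from $0$.

Now write $e_n=(f(w_n)-f(0))-w_n+(w_n-T_nw_n)+f(0)$. Since $J_p$ is homogeneous and uniformly continuous on bounded sets,
$$\frac{\Gamma_n}{\|w_n\|^p}\le-(1-b)+\frac{\langle f(0),J_pw_n\rangle}{\|w_n\|^p}+o(1).$$
Along a further subsequence, either $\|w_n\|\to\infty$ or $\{w_n\}$ is bounded. In the first case the middle term tends to $0$. In the second case $\rho_n\to0$, and Lemma 2 shows that the middle term has upper limit at most $0$.

In both cases $y_n\le-c\alpha_n$ eventually, for some $c>0$. As $m>1$, (14) gives $L_{n+1}\le(1-c'\alpha_n)L_n$ with $c'>0$. This contradiction proves (13).

*Step 4: conclusion.* From $\|x_{n+1}\|\le\|w_n\|+\alpha_n\|f(0)\|$ and (10), we get $L_{n+1}\le C_2(L_n+\alpha_n^m)$ with a constant $C_2\ge1$. By (13) and $\sum\alpha_n=\infty$, we have $L_n<\varepsilon$ for infinitely many $n$. From a sufficiently late such index on, $L_n\le2C_2\varepsilon$. Hence $L_n\to0$, and so $x_n\to0$. ∎

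**Proof of (b).** *Step 1: a periodic orbit.* Since $\lambda$ is not admissible, some finitely supported $\xi$ has $\sum_nG(\eta_n,\delta_n)<0$. After a shift, its support lies in $[2,N-3]$ for some $N$. We extend $\xi,\eta,\delta$ from $[0,N-1]$ with period $N$.

The number $G(\eta_n,\delta_n)$ is the infimum of the averages of $g(\eta_n,\cdot)$ over finite convex combinations with mean $\delta_n$. Approximate the weights by multiples of $1/M$, and restore each mean by a small translation of the points. For a suitable $M$ we obtain numbers $\delta_{n,l}$, for $(n,l)\in\mathbb Z_N\times\mathbb Z_M$, such that
$$\frac1M\sum_l\delta_{n,l}=\delta_n,\qquad\sum_{n,l}g(\eta_n,\delta_{n,l})<0.\tag{15}$$

The space $E$ contains $NM$ disjointly supported unit vectors. We identify their span $X$ with $\ell_p(\mathbb Z_N\times\mathbb Z_M)$. Define elements of $X$ by
$$X_n(a,k)=\xi_{n+a},\qquad W_n(a,k)=\eta_{n+a},\qquad Y_{n,l}(a,k)=\eta_{n+a}+\delta_{n+a,\,l+k},$$
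and put $Y_n=M^{-1}\sum_lY_{n,l}$. The sequence $\{X_n\}$ is periodic and not constant, and
$$W_n=X_n+\theta(X_n-X_{n-1}),\qquad X_{n+1}=(1-\lambda)W_n+\lambda Y_n.\tag{16}$$

By (15), every $Y_{n,l}$ lies in the relatively open set
$$O_n=\{z\in X:\langle W_n-z,J_pz\rangle>0\}.$$
Thus $Y_n$ lies in the convex hull of $O_n$, which is also open in $X$. Since $X$ is finite-dimensional, there is a finite set $Z_n\subset O_n$, periodic in $n$, whose convex hull contains a neighbourhood of $Y_n$ in $X$.

*Step 2: the operators.* For $n\in\mathbb Z_N$ and $z\in Z_n$, put $t=\|z\|^p/\langle W_n,J_pz\rangle\in(0,1)$. Define
$$By=(t^{-1}-1)y+\{k\in E:\langle k,J_pz\rangle=0\},\qquad y\in D(B)=\mathbb Rz .$$
Since $J_p$ maps $\mathbb Rz$ into $\mathbb RJ_pz$, the operator $B$ is accretive. It is $m$-accretive, its only zero is $0$, and
$$J_1^Bx=\frac{\langle x,J_pz\rangle}{\langle W_n,J_pz\rangle}\,z .$$
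In particular $J_1^BW_n=z$. List these finitely many operators cyclically as $B_1,B_2,\dots$. The map $S=\sum_i2^{-i}J_1^{B_i}$ takes values in $X$.

*Step 3: the parameters.* Fix $s,\beta\in(0,1)$ with $(1-s)(1-\beta)=\lambda$. Take $r_n=1$, $s_n=s$, $\beta_{n,0}=\beta$ and $\beta_{n,i}=(1-\beta)\pi_{n,i}$, with probability vectors $(\pi_{n,i})_{i\ge1}$ to be chosen.

Let $x_{-1}=x_0=X_0$, $\alpha_0=\alpha$ and $\pi_{0,i}=2^{-i}$. Let $f$ be the constant $u\in X$ for which $\alpha u+(1-\alpha)T_0X_0=X_1$. Then $x_1=X_1$.

For $n\ge1$ and small $\tau\in(0,\alpha)$, put $\alpha_n=\tau/n$ and define $Y_n'\in X$ by
$$\alpha_nu+(1-\alpha_n)\big[(1-\lambda)W_n+\lambda\big(\tau SW_n+(1-\tau)Y_n'\big)\big]=X_{n+1}.$$
By (16) and periodicity, $\sup_n\|Y_n'-Y_n\|\to0$ as $\tau\to0$. Fix $\tau$ so small that $Y_n'$ lies in the convex hull of $Z_n$ for every $n\ge1$. Then $Y_n'=\sum_i\pi'_{n,i}J_1^{B_i}W_n$ for some probability vector $(\pi'_{n,i})_i$. Set
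$$\pi_{n,i}=\tau2^{-i}+(1-\tau)\pi'_{n,i}.$$
Conditions (i)–(iii) hold, and induction gives $x_n=X_n$ for all $n\ge0$. ∎

We next locate the critical relaxation.

**Proposition 1.** *Let $\theta\in(0,1)$ and $1<p<\infty$.*

*(a) $\Lambda_2(\theta)=\dfrac{2(1-\theta)^2}{1-\theta+2\theta^2}$.*

*(b) $\lambda_*(\theta)\le\Lambda_p(\theta)\le\Lambda_2(\theta)$.*

*(c) $\Lambda_p(\theta)\to\lambda_*(\theta)$ as $p\to\infty$.*

*(d) There is $\bar\theta(p)>0$ such that $\Lambda_p(\theta)\ge1$ whenever $\theta\le\bar\theta(p)$.*

**Proof.** Write $\Delta_n=\xi_n-\xi_{n-1}$ and $d_n=\xi_{n+1}-\eta_n=\Delta_{n+1}-\theta\Delta_n$.

(a) Here $G(w,d)=d(w+d)$. We have
$$2d_n\eta_n=\xi_{n+1}^2-\eta_n^2-d_n^2,\qquad \eta_n^2=(1+\theta)\xi_n^2-\theta\xi_{n-1}^2+\theta(1+\theta)\Delta_n^2 .$$
After summation, admissibility becomes
$$(2/\lambda-1)\sum d_n^2\ge\theta(1+\theta)\sum\Delta_n^2 .$$
The infimum of $\sum d_n^2/\sum\Delta_n^2$ is $(1-\theta)^2$. Indeed, the triangle inequality gives this lower bound, and long tent-shaped sequences approach it. The formula follows.

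(b) If $\Lambda_p(\theta)<\lambda<\lambda_*(\theta)$, then Theorem 3(b) with small $\alpha$ contradicts Theorem 2 in $\ell_p$. This proves the first inequality.

Now let $\lambda>\Lambda_2(\theta)$, and choose $\xi$ with $\sum\delta_n(\eta_n+\delta_n)<0$. Since $\sum\delta_n=0$,
$$A:=\sum_ng(1+\varepsilon\eta_n,\varepsilon\delta_n)=(p-1)\varepsilon^2\sum_n\delta_n(\eta_n+\delta_n)+O(\varepsilon^3).$$
Fix $\varepsilon>0$ so small that $A<0$.

Let $\chi\in C_c^1(\mathbb R)$ equal $1$ near $0$. The sum of the $g$-terms for the sequence $\chi(n/L)$ tends to $\frac{1-\theta}{\lambda}\int\chi'j(\chi)=0$ as $L\to\infty$. For large $L$, passing to the sequence $\chi(n/L)+\varepsilon\xi_n$ changes this sum by exactly $A$, so it becomes negative. Since $G\le g$, the number $\lambda$ is not admissible.

(c) Let $\lambda_*(\theta)<\lambda<1$, and consider the recursion $\xi_{n+1}=(1-\lambda)\eta_n+\lambda y_n$, in which $y_n=\eta_n+\delta_n$. Its characteristic polynomial
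$$\zeta^2-(1-\lambda)(1+\theta)\zeta+(1-\lambda)\theta$$
has non-real roots in the open unit disc.

Start with $\xi_n=0$ for $n\le0$ and $y_n=1$ for $n\ge0$. Then $(\eta_n-1)_{n\ge0}$ is a nonzero real solution of the homogeneous recursion, so it changes sign. Thus $\eta_k>1$ for some $k$.

Keep $y_n$ for $n<k$, choose $y_k\in(1,\eta_k)$, and put $y_n=0$ for $n>k$. Now $\xi_n\to0$. Truncating $\xi$ far out gives a finitely supported sequence for which $\eta_k>y_k>1$ and $|y_n|\le1$ for $n\ne k$. This sequence does not depend on $p$, and
$$y_k^{1-p}\sum_ng(\eta_n,\delta_n)=y_k^{1-p}\sum_n(y_n-\eta_n)j(y_n)\longrightarrow y_k-\eta_k<0\qquad(p\to\infty).$$
Hence $\Lambda_p(\theta)\le\lambda$ for large $p$. Together with (b), this proves (c).

(d) Let $D(u,v)=|v|^p-|u|^p-pj(u)(v-u)$. By homogeneity, Taylor's formula at $u=v$, and compactness,
$$D(u,u+h)\asymp h^2(|u|+|h|)^{p-2},\qquad D(u,v)\asymp\big(|u|^{p/2}\operatorname{sign}u-|v|^{p/2}\operatorname{sign}v\big)^2,\tag{17}$$
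with constants depending only on $p$. In particular $D(v,u)\ge cD(u,v)$ for some $c>0$.

We have $p\,g(w,d)=pj(w)d+D(w,w+d)+D(w+d,w)$, and $D(w,\cdot)$ is convex. Therefore
$$p\,G(w,d)\ge pj(w)d+(1+c)D(w,w+d)=|w+d|^p-|w|^p+cD(w,w+d).$$
Take $\lambda=1$ and put $\Sigma=\sum_nD(\xi_n,\xi_{n-1})=p\sum_nj(\xi_n)\Delta_n$. Since $|\eta_n|^p=|\xi_n|^p+p\theta j(\xi_n)\Delta_n+D(\xi_n,\eta_n)$, we get
$$p\sum_nG(\eta_n,\delta_n)\ge c\sum_nD(\eta_n,\xi_{n+1})-\theta\Sigma-\sum_nD(\xi_n,\eta_n).$$
Convexity and (17) give
$$D(\xi_n,\eta_n)\le\theta D(\xi_n,\xi_n+\Delta_n)\le C\theta D(\xi_n,\xi_{n-1}),$$
$$D(\xi_{n+1},\xi_n)\le C\big(D(\eta_n,\xi_{n+1})+D(\xi_n,\eta_n)\big).$$
Consequently $p\sum_nG(\eta_n,\delta_n)\ge(c/C-C'\theta)\Sigma$, where $c,C,C'$ depend only on $p$. This is nonnegative for small $\theta$. ∎

We have the following corollaries.

**Corollary 1.** *Let $\theta\in(0,1)$. If the constant $\lambda_*(\theta)$ in (5) is replaced by any larger number, then Theorem 2 fails in $\ell_p$ for all sufficiently large $p$, even under the hypotheses of Theorem 1 on the operators and parameters.*

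**Proof.** Choose $\lambda<1$ strictly between $\lambda_*(\theta)$ and the larger number. Apply Proposition 1(c), and then Theorem 3(b) with small $\alpha$. ∎

**Corollary 2.** *Let $K=E=L^p(\nu)$, $1<p<\infty$, and $\theta_n\equiv\theta\in(0,\bar\theta(p)]$. Assume (H2), and let the parameters be as in Theorem 1. Then (2) converges strongly to the solution of (1). If $E$ is infinite-dimensional, this statement is false for every $\theta\in(1/3,1)$.*

**Proof.** Since $1-\lambda_n\ge(1-s_n)\beta_{n,0}$, condition (iii) gives $\limsup\lambda_n<1$. Apply Theorem 3(a) and Proposition 1(d). For $\theta>1/3$ we have $\Lambda_p(\theta)\le\Lambda_2(\theta)<1$, so Theorem 3(b) applies. ∎

**Corollary 3.** *Let $H$ be a real Hilbert space, let the $B_i$ be maximal monotone with $F\ne\emptyset$, and let $f:H\to H$ be a contraction. Assume (H3), $\theta_n\equiv\theta\in(0,1)$, and*
$$\limsup_n\lambda_n<\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.\tag{18}$$
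*Then (2) converges strongly to the unique point $x^*=P_Ff(x^*)$, where $P_F$ is the metric projection onto $F$. If $\dim H=\infty$ and $\theta>1/3$, the bound in (18) cannot be increased.*

**Proof.** Every Hilbert space is an $L^2$ space. Apply Theorem 3 and Proposition 1(a). ∎

## 3 Application to equilibrium problems

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\Theta_i:C\times C\to\mathbb R$, $i\ge1$, satisfy, for all $x,y,z\in C$:

- $\Theta_i(x,x)=0$ and $\Theta_i(x,y)+\Theta_i(y,x)\le0$;
- $\limsup_{t\downarrow0}\Theta_i(tz+(1-t)x,y)\le\Theta_i(x,y)$;
- $\Theta_i(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(\Theta_i)=\{x\in C:\Theta_i(x,y)\ge0\text{ for all }y\in C\}$. By [15], this is the zero set of a maximal monotone operator $B_i$. The point $J_r^{B_i}w$ is the unique $u\in C$ such that
$$\Theta_i(u,y)+\tfrac1r\langle y-u,u-w\rangle\ge0\qquad(y\in C).\tag{19}$$

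**Theorem 4.** *Suppose that $F=\bigcap_iEP(\Theta_i)\ne\emptyset$ and that $f:H\to H$ is a contraction. Assume (H3), and either (5) or else $\theta_n\equiv\theta\in(0,1)$ and (18). Then (2), with the resolvents given by (19), converges strongly to the unique point $x^*=P_Ff(x^*)$.*

**Proof.** Apply Theorem 2 or Corollary 3 to these operators $B_i$. ∎

## 4 Application to convex minimization problems

**Theorem 5.** *Let $\psi_i:H\to\mathbb R\cup\{\infty\}$, $i\ge1$, be proper, convex and lower semicontinuous, with $F=\bigcap_i\operatorname{argmin}\psi_i\neq\emptyset$. Let $f$ and the parameters be as in Theorem 4. Then (2), with*
$$J_r^{B_i}w=\operatorname*{argmin}_{u\in H}\Big\{\psi_i(u)+\frac1{2r}\|u-w\|^2\Big\},$$
*converges strongly to the unique point $x^*=P_Ff(x^*)$.*

**Proof.** The subdifferential $B_i=\partial\psi_i$ is maximal monotone, and its zeros are the minimizers of $\psi_i$. Apply Theorem 2 or Corollary 3. ∎

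**Remark.** The choice of space has a large effect. For $\theta=1/3$, every relaxation allowed in Theorem 1 works in a Hilbert space, whereas the critical relaxation in $\ell_p$ tends to $1/4$ as $p\to\infty$. We do not have a closed formula for $\Lambda_p(\theta)$ when $p\neq2$. We have not decided the case $\limsup\lambda_n=\Lambda_p(\theta)$, and we make no claim about the speed of convergence.

## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

[2] K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, J. Fixed Point Theory Appl. 21 (2019); arXiv:1804.10757.

[3] H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243–287.

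[4] F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, Bull. Amer. Math. Soc. 74 (1968), 660–665.

[5] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[6] P. Cholamjiak and Y. Shehu, Inertial forward-backward splitting method in Banach spaces with application to compressed sensing, Appl. Math. 64 (2019), 409–435.

[7] G. Marino, B. Scardamaglia and R. Zaccone, A general viscosity explicit midpoint rule for quasi-nonexpansive mappings, J. Nonlinear Convex Anal. 18 (2017), 137–148.

[8] A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993), 301–319.

[9] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[10] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston (2004).

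[11] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.

[12] R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877–898.

[13] Y. Shehu, O. S. Iyiola and F. U. Ogbuisi, Iterative method with inertial terms for nonexpansive mappings: applications to compressed sensing, Numer. Algorithms 83 (2020), 1321–1347.

[14] T. M. M. Sow, paper on generalized viscosity explicit methods for an infinite family of accretive operators, Armen. J. Math. 12 (2020), no. 9.

[15] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, J. Optim. Theory Appl. 147 (2010), 27–41.

[16] J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321–351.

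[17] H. K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

[18] H. K. Xu, Strong convergence of an iterative method for nonexpansive and accretive operators, J. Math. Anal. Appl. 314 (2006), 631–643.
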